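# Listing Weakly Complete Labellings with Almost Quadratic Delay after Polynomial Preprocessing

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we strengthen the computational results of Dondio and Longo on *weakly complete* semantics. Their algorithm generates all the weakly complete labellings of a framework, but it may repeat labellings and comes with no time bound. For $n$ arguments and $m$ attacks, general methods for closure systems give delay $O(n(n+m))$, which is cubic on dense frameworks. We prove that, for every fixed $\varepsilon>0$, the labellings can be listed deterministically, without repetitions and in polynomial space, with delay $O(n^{2+\varepsilon})$ after polynomial preprocessing. Without preprocessing we obtain delay $O(n^{\omega+\varepsilon})$, where $\omega$ is the matrix multiplication exponent, and delay $O(n\log n)$ on planar frameworks and on every fixed class of bounded expansion. We also compute the set of all credulously accepted arguments in expected time $O(n^{2.77})$. In the last part we show that delay $O(n^{2-\varepsilon})$ after polynomial preprocessing would give a polynomial speed-up for a quantified Orthogonal Vectors problem.

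## 1. Introduction

An abstract argumentation framework [1] describes a debate by a directed graph of arguments and attacks. A semantics selects the reasonable ways of marking each argument `in`, `out` or `undec`. In the *weakly complete* semantics of Dondio and Longo [2], an argument may be accepted although some of its attackers are undecided.

The computational theory in [2] has two main results. The *ground-based algorithm* returns exactly the weakly complete labellings (Theorem 4.3 there). Credulous acceptance of an argument is decided in polynomial time, by accepting it tentatively and propagating the consequences (Theorem 4.2 there and the proposition following it). This paper improves both.

*Motivation 1: the cost of the next labelling*

The number of labellings can be exponential, so the natural measure of an algorithm is its *delay*, the time between consecutive outputs. The ground-based algorithm may reach a labelling several times. The standard enumeration of closed sets [3] removes the repetitions, but it still performs up to $n$ propagations per labelling. Its delay $O(n(n+m))$ is the best general bound that we know to follow from earlier work.

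We replace these $n$ propagations by $O(\log n)$ rounds. In each round, propagation is confined to disjoint parts of the framework, and only one step of defence is evaluated globally. Theorem 4.1 gives the following bounds, where $p$ is the number of directed walks of length two and $\varepsilon>0$ is fixed.

| Frameworks | Preprocessing | Delay |
|---|---|---|
| all | none | $O((n+m+p)\log n)$ |
| a fixed class of bounded expansion, e.g. planar | none | $O(n\log n)$ |
| all | none | $O(n^{\omega+\varepsilon})$ |
| all | polynomial, of degree depending on $\varepsilon$ | $O(n^{2+\varepsilon})$ |

On dense frameworks the last delay is almost linear in the size of the input. Its exponent $2$ cannot be lowered unless a quantified Orthogonal Vectors hypothesis fails (Theorem 6.1). We do not claim unconditional optimality.

*Motivation 2: the status of all the arguments*

Applying the acceptance test of [2] to each argument in turn also takes cubic time on dense frameworks. Theorem 4.2 answers all $n$ questions together, without error, in expected time $O(n^{2.77})$.

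Section 2 gives the background, and Section 3 describes the smallest steps between labellings. Section 4 contains the algorithms and the two main theorems. Section 5 constructs frameworks with prescribed labellings, and Section 6 uses them to discuss subquadratic delay. Related works and conclusions are in Sections 7 and 8.

## 2. Abstract argumentation semantics

**Definition 2.1.** *An argumentation framework is a pair $AF=\langle Ar,\mathcal R\rangle$ with $Ar$ finite and $\mathcal R\subseteq Ar\times Ar$. We write $a^-$ for the set of attackers of $a$, $a^+$ for the set of arguments attacked by $a$, and $S^+=\bigcup_{a\in S}a^+$. A set $S$ is conflict-free if $S\cap S^+=\emptyset$. It defends the arguments in $\mathcal F(S)=\{a: a^-\subseteq S^+\}$.*

Throughout, $n=|Ar|\ge 2$, $m=|\mathcal R|$ and $p=\sum_b|b^-||b^+|$. If all in-degrees, or all out-degrees, are at most $\Delta$, then $p\le\Delta m$.

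**Definition 2.2** (from [2]). *A labelling $\mathcal L:Ar\to\{\mathtt{in},\mathtt{out},\mathtt{undec}\}$ is weakly complete if:*

1. *no `in` argument has an `in` attacker;*
2. *every `out` argument has an `in` attacker;*
3. *every `undec` argument has an `undec` attacker and no `in` attacker.*

*It is weakly preferred if its set $in(\mathcal L)$ of `in` arguments is inclusion-maximal among weakly complete labellings. An argument is credulously accepted if some weakly complete labelling labels it `in`.*

We use a RAM with words of logarithmic length, and frameworks are given by adjacency lists. A delay bound also covers the time before the first output and after the last one. When preprocessing is allowed, the clock starts at its end.

We rely on three known results.

**Fact 2.1.** *For every $w>\omega$, the integer product of two $n\times n$ matrices with entries in $\{0,1\}$ can be computed in time $O(n^w)$. Here $2\le\omega<2.376$* [4].

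A recent preprint [5] gives $\omega\le 9/4$. Our numerical bounds do not use it.

**Fact 2.2** (Lotti and Romani [6]). *For every $\varepsilon>0$ there is an integer $k\ge1$ such that the integer product of an $n^k\times n$ and an $n\times n$ matrix, with entries in $\{0,1\}$, can be computed in time $O(n^{k+1+\varepsilon})$.*

Consider the simple undirected graph underlying $AF$, and a linear order on $Ar$. Let $K(v)$ consist of $v$ and all $u<v$ that are adjacent to $v$ or share with $v$ a neighbour larger than $v$. The *width* of the order is $\max_v|K(v)|$. The least possible width is known as the strong 2-colouring number.

**Fact 2.3** (Zhu [7], Z. Dvořák [8]). *For every graph class of bounded expansion there are a constant $c$ and a linear-time algorithm that finds an order of width at most $c$ for each graph in the class.*

Such classes include the planar graphs and all classes excluding a fixed minor or topological minor.

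## 3. Weakly complete semantics and its atoms

Call $S\subseteq Ar$ *saturated* if $\mathcal F(S)\subseteq S$. The set $Ar$ is saturated. Since $\mathcal F$ is monotone, so is any intersection of saturated sets. In this paper an *extension* is a conflict-free saturated set. We begin by restating Definition 2.2 in these terms.

**Proposition 3.1.** *The map $\mathcal L\mapsto in(\mathcal L)$ is a bijection from weakly complete labellings to extensions. The `out` arguments of $\mathcal L$ are those in $in(\mathcal L)^+$.*

*Proof.* Let $\mathcal L$ be weakly complete and $S=in(\mathcal L)$. Condition 1 makes $S$ conflict-free. Conditions 1 and 3 force every argument of $S^+$ to be `out`, and condition 2 gives the converse. Every argument outside $S$ has an `in` or an `undec` attacker, hence an attacker outside $S^+$. Thus $S$ is saturated.

Conversely, given an extension $S$, label $S$ `in`, $S^+$ `out` and the rest `undec`. Conditions 1 and 2 hold. An `undec` argument has no attacker in $S$. Since it is not defended, it has an attacker outside $S^+$, and that attacker is `undec`. $\square$

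**Definition 3.1.** *Fix an extension $S$ and put $V=Ar\setminus S$. For $y\in V$ and $X\subseteq V$ let*
$$U(y)=y^-\setminus S^+,\qquad D(X)=\{y\in V:U(y)\subseteq X^+\}=\mathcal F(S\cup X)\setminus S .$$
*The set $X$ is closed if $D(X)\subseteq X$, that is, if $S\cup X$ is saturated. An atom over $S$ is a minimal non-empty closed set. We say that $x$ leads to $y$ if every closed set containing $x$ contains $y$.*

Each $U(y)$ is non-empty because $S$ is saturated. The relation "leads to" is reflexive and transitive. Atoms need not be conflict-free.

**Proposition 3.2.** *The following hold over any extension $S$.*

1. *If $x$ leads to every element of $X$, it leads to every element of $D(X)$.*
2. *A closed set that meets an atom contains it. In particular, distinct atoms are disjoint.*
3. *A non-empty closed set whose elements all lead to one another is an atom.*
4. *If $x$ leads to an element of an atom $C$, no atom other than $C$ contains $x$.*

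*Proof.* (1) A closed set containing $X$ contains $D(X)$, by monotonicity. (2) The intersection is a non-empty closed subset of the atom. (3) Every non-empty closed subset is the whole set. (4) An atom containing $x$ meets $C$, so (2) applies. $\square$

For a set $Z$ of forbidden arguments, disjoint from $S$, let $\mathcal E(S,Z)$ be the set of extensions $T\supsetneq S$ with $T\cap Z=\emptyset$. An atom $C$ over $S$ is *usable* for $(S,Z)$ if $S\cup C$ is conflict-free and $C\cap Z=\emptyset$.

**Proposition 3.3.** *If no atom is usable for $(S,Z)$, then $\mathcal E(S,Z)=\emptyset$. If $C$ is usable, there is a disjoint union*
$$\mathcal E(S,Z)=\{S\cup C\}\ \sqcup\ \mathcal E(S\cup C,Z)\ \sqcup\ \mathcal E(S,Z\cup C).$$
*Given all the atoms, the usable ones can be selected in time $O(n+m)$.*

*Proof.* If $T\in\mathcal E(S,Z)$, then $T\setminus S$ is non-empty and closed. It therefore contains an atom, and this atom is usable.

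Let $C$ be any usable atom. Then $S\cup C\in\mathcal E(S,Z)$. By Proposition 3.2(2), each $T\in\mathcal E(S,Z)$ either contains $C$ or is disjoint from it. This gives the partition.

For the last claim, mark each argument with the unique atom containing it, if there is one. One scan of $Z$ and of $\mathcal R$ finds the atoms that meet $Z$, contain an attack, or conflict with $S$. $\square$

### 3.1. Examples

**Example 3.1.** In the floating assignment, $a$ and $b$ attack each other and both attack $c$. The atoms over $\emptyset$ are $\{a\}$, $\{b\}$ and $\{c\}$. Over each of these three extensions no atom is usable, since any two arguments conflict. Proposition 3.3 produces each of the four labellings once.

**Example 3.2.** Saturation is a Horn condition, but it cannot always be written as a short CNF over the arguments. For $1\le i\le r$, let a self-attacking argument $z$ attack $x_i$ and $x_i'$. Let both attack a self-attacking argument $b_i$, and let every $b_i$ attack $y$. This framework is planar.

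Each of the $2^r$ sets consisting of one element from every pair $\{x_i,x_i'\}$ defends $y$, so it is not an extension. The intersection of two distinct such sets is an extension. A clause falsified by two sets is also falsified by their intersection. Hence a CNF with one variable per argument needs at least $2^r$ clauses to define the extensions.

## 4. Computing Weakly Complete Semantics

### 4.1. Finding all the atoms

We first restrict ordinary unit propagation [9] to a part of the framework.

**Proposition 4.1.** *Let $S\subseteq Ar$, with $S^+$ marked in an array, and let $X\subseteq P\subseteq Ar\setminus S$. The least set $C$ such that $X\subseteq C\subseteq P$ and $\mathcal F(S\cup C)\cap P\subseteq C$ can be computed in time*
$$O\Big(\sum_{x\in P}(1+|x^-|+|x^+|)\Big),$$
*using work arrays that are initialised once for all calls.*

*Proof.* Give each $y\in P$ the counter $|y^-\setminus S^+|$, and enter $y$ in a list attached to each $b\in y^-\setminus S^+$. Put $X$ into $C$, and add an argument whenever its counter is zero. When $x$ is added, scan $x^+$. The first time an argument $b$ is met, decrement the counters of the arguments in its list.

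A counter is zero exactly when its argument is defended by the current $S\cup C$. Every list entry is used at most once. The arrays are cleaned at the same cost. $\square$

We call $C$ the *local closure* of $X$ in $P$. With $S=\emptyset$ and $P=Ar$ it is the least saturated superset of $X$.

**Definition 4.1.** *An exit test receives an extension $S$ and pairwise disjoint non-empty sets $C_1,\dots,C_t\subseteq V$. For each $i$ it returns an argument of $D(C_i)\setminus C_i$, called an exit of $C_i$, or reports that there is none.*

Algorithm 1 keeps $V$ partitioned into *territories* and a set of *retired* arguments. Each territory $P$ has a root $r(P)\in P$.

> **Algorithm 1: the atoms over $S$.**
>
> Make every $x\in V$ a territory with root $x$. While a territory remains, perform the following round.
>
> 1. For each territory $P$, compute the local closure $C_P$ of $\{r(P)\}$ in $P$.
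> 2. Run one exit test on the sets $C_P$.
> 3. If $C_P$ has no exit, report $C_P$. If the returned exit lies in a territory $Q$, draw an arrow $P\to Q$. If it is retired, draw no arrow.
> 4. Consider each weakly connected component of this round's graph of territories and arrows. If it contains a directed cycle, merge all its territories and keep the root of a territory on the cycle. Otherwise retire all its arguments.

**Proposition 4.2.** *Algorithm 1 reports exactly the atoms over $S$, each once. It performs at most $\lfloor\log_2n\rfloor+1$ rounds, each costing $O(n+m)$ plus one exit test.*

*Proof.* We maintain two invariants, which hold initially:

- (A) every member of a territory leads to its root;
- (B) every retired argument leads to an element of a reported atom.

By Proposition 3.2(1) and induction along the propagation, $r(P)$ leads to every element of $C_P$. Together with (A), this shows that the elements of $C_P$ all lead to one another. If $C_P$ has no exit, it is an atom by Proposition 3.2(3).

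If $y$ is an exit of $C_P$, then $r(P)$ leads to $y$. Moreover $y\notin P$, because $D(C_P)\cap P\subseteq C_P$. Thus an arrow $P\to Q$ has $Q\ne P$, and by (A) it implies that $r(P)$ leads to $r(Q)$.

At most one arrow leaves each territory. In a component with a cycle, therefore, every territory has a path to that cycle. All the arguments of the component lead to the chosen root, and (A) is preserved.

In a component without a cycle, following the arrows always ends at a territory $P$ with no outgoing arrow. Either $C_P$ has just been reported, or its exit was already retired. In both cases $r(P)$ leads to an element of a reported atom. So does every argument of the component, and (B) is preserved.

Every cycle has at least two territories, so each round at least halves their number. At the end all of $V$ is retired. By (B) and Proposition 3.2(4), every atom has been reported. No atom is reported twice, since its elements are retired in the round in which it is reported.

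Finally, territories are disjoint. By Proposition 4.1, step 1 takes $O(n+m)$ time in total. Steps 3 and 4 take $O(n)$ time. $\square$

**Example 4.1.** Consider a directed cycle $a_0,\dots,a_{n-1}$ of odd length, with $S=\emptyset$. The ground-based algorithm tries every argument, and each attempt goes round the cycle before failing, for a total of $\Omega(n^2)$ steps. Algorithm 1 draws the arrows $\{a_i\}\to\{a_{i+2}\}$, with indices modulo $n$, and merges everything. Its second round reports the whole cycle as the only atom. This atom is not usable, so $\emptyset$ is the only extension.

### 4.2. Performing the exit test

**Proposition 4.3.**

1. *An exit test can be performed in time $O(n+m+p)$.*
2. *Given an order of width at most a constant $c$, it can be performed in time $O(n)$.*
3. *Any $B$ exit tests in the same framework, possibly over different extensions, can be performed by one product of a $Bn\times n$ and an $n\times n$ matrix with entries in $\{0,1\}$, and $O(Bn^2)$ further steps.*

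*Proof.* Put $O_i=C_i^+\setminus S^+$. For $y\in V$ we have $y\in D(C_i)$ if and only if $U(y)\subseteq O_i$. Since the $C_i$ are disjoint, an argument $b$ belongs to at most $|b^-|$ of the sets $O_i$. These sets have total size at most $m$ and can be built in time $O(n+m)$.

(1) For each $i$ and each $b\in O_i$, increment a counter at every $y\in b^+\cap V$. The exits of $C_i$ are the arguments $y\notin C_i$ whose counter reaches $|U(y)|$, which is positive. Reset the touched counters before the next $i$. There are at most $\sum_b|b^-||b^+|=p$ increments.

(2) Every argument has fewer than $c$ smaller neighbours, so $m=O(n)$. All the sets $K(v)$ can be built in time $O(n)$ by examining the edges and the pairs of smaller neighbours of each argument. Divide $V$ into two kinds.

An argument $y$ is of the first kind if some $b\in U(y)$ satisfies $b\ge y$. When treating $C_i$, mark $O_i$ in an array. For each $b\in O_i$, increment a counter at every $y\in b^+\cap V$ with $y\le b$. There are at most $c$ such $y$, as they lie in $K(b)$. If the counter reaches $|\{u\in U(y):u\ge y\}|$, check the remaining elements of $U(y)$ against the marks. They lie in $K(y)$, so there are at most $c$ of them. This finds all members of $D(C_i)$ of the first kind in time $O(c^2|O_i|)$.

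For $y$ of the second kind, let $b=\max U(y)$, so that $b<y$. Every other element of $U(y)$ is smaller than $b$ and shares the neighbour $y$ with it. Hence $U(y)\subseteq K(b)$. Before treating any $C_i$, place each such $y$ in a bucket indexed by $b$ and the subset $U(y)$ of $K(b)$. Each $b$ has at most $2^c$ buckets.

When treating $C_i$, examine the buckets of every $b\in O_i$ and test whether their subsets are contained in $O_i$. Scan the successful buckets until an argument outside $C_i$ appears. Each argument is in at most one bucket, so at most $|C_i|+1$ entries are scanned. The cost is $O(c2^c|O_i|+|C_i|)$. Summing both kinds over $i$ gives $O(n)$.

(3) For each set $C_i$ of each test, form the incidence row of $Ar\setminus(S\cup C_i)^+$, where $S$ is the extension of that test. There are at most $Bn$ rows. Multiply them by the matrix whose $(b,y)$ entry is $1$ exactly when $b$ attacks $y$. The resulting entry in column $y$ is $|y^-\setminus(S\cup C_i)^+|$. The exits of $C_i$ are the zero entries in columns outside $S\cup C_i$. $\square$

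In part (3), the right-hand matrix does not depend on $S$. Unrelated branches of the search can therefore share one product.

### 4.3. Listing the labellings

A *task* is a triple $(S,Z,C)$ in which $C$ is a usable atom for $(S,Z)$. To *open* a pair $(S,Z)$ is to run Algorithm 1 and, if some atom $C$ is usable, create one task $(S,Z,C)$.

> **Algorithm 2: the atom-based algorithm.**
>
> The input is $AF$, sets $I,Z_0\subseteq Ar$, and a batch size $B$.
>
> 1. Compute the least saturated superset $S_0$ of $I$. Stop if it has a conflict or meets $Z_0$.
> 2. Output $S_0$ and open $(S_0,Z_0)$. The resulting task, if any, has depth $0$.
> 3. While tasks are pending, remove the $B$ deepest ones, or all of them if there are fewer. For each removed task $(S,Z,C)$, output $S\cup C$ and open both $(S\cup C,Z)$ and $(S,Z\cup C)$. The new tasks have depth one greater than their parent.

**Theorem 4.1.** *Fix $\varepsilon>0$. Given $AF$ and $I,Z_0\subseteq Ar$, consider the weakly complete labellings $\mathcal L$ with $I\subseteq in(\mathcal L)$ and $in(\mathcal L)\cap Z_0=\emptyset$. They can be listed deterministically, each exactly once and in polynomial space, with any one of the following guarantees:*

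- *(a) delay $O((n+m+p)\log n)$;*
- *(b) delay $O(n\log n)$, if the underlying graph belongs to a fixed class of bounded expansion;*
- *(c) delay $O(n^{\omega+\varepsilon})$;*
- *(d) delay $O(n^{2+\varepsilon})$, after polynomial preprocessing whose degree depends on $\varepsilon$.*

*Proof.* By Proposition 3.1 it suffices to list extensions. Each is converted to a labelling in time $O(n+m)$.

*Correctness.* Every extension containing $I$ contains $S_0$. If step 1 stops, there is nothing to list. Otherwise the required extensions are $S_0$ and the members of $\mathcal E(S_0,Z_0)$.

The number $|S|+|Z|$ is less than $n$ for every task, and it increases from parent to child. Hence all depths are less than $n$. Induction on the tree of tasks, using Proposition 3.3, shows that every required extension is output exactly once.

*Space.* At most $2B$ tasks are pending at each depth. Indeed, new tasks of depth $j+1$ appear only when a task of depth $j$ is removed. In that iteration all the old tasks of depth $j+1$ are also removed, and at most $2B$ tasks are created.

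*Parts (a), (b) and (c).* Take $B=1$. Each iteration outputs one extension and opens two pairs. By Propositions 3.3 and 4.2, this costs $O((n+m)\log n)$ plus $O(\log n)$ exit tests. Apply the three parts of Proposition 4.3, with Fact 2.3 for (b), and Fact 2.1 with $w=\omega+\varepsilon/2$ for (c).

*Part (d).* Take $k$ from Fact 2.2 for $\varepsilon/2$, and put $B=n^{k-1}$. An iteration involves at most $2B$ runs of Algorithm 1. Execute them together, round by round. By Proposition 4.3(3), the exit tests of one round require at most two products of shape $n^k\times n$ by $n\times n$. A round thus costs $O(Bn^{2+\varepsilon/2})$. We can therefore fix a bound $\tau=O(Bn^{2+\varepsilon})$ on the time of an iteration.

Call an iteration *short* if it removes fewer than $B$ tasks. The least depth of a pending task never decreases. A short iteration removes every pending task, so it increases this least depth or ends the algorithm. There are consequently at most $n$ short iterations. After $r$ iterations, step 3 has generated at least $(r-n)B$ extensions.

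As preprocessing, execute steps 1 and 2 and the first $n+1$ iterations, storing the outputs in a queue. Then proceed in periods $j=1,2,\dots$. Period $j$ executes one further iteration and releases $B$ queued extensions, one every $\lceil\tau/B\rceil$ steps. If the iteration finishes early, the period idles between its remaining releases.

At the start of period $j$, exactly $n+j$ iterations have been performed. At least $jB$ extensions have been generated and $(j-1)B$ released, so the queue contains enough. It never holds more than $(n+2)B+1$ extensions. When no task remains, release the rest of the queue.

The preprocessing takes time $O(n\tau)=O(n^{k+2+\varepsilon})$. The delay is $O(\tau/B+n+m)=O(n^{2+\varepsilon})$. $\square$

With $I=Z_0=\emptyset$, this strengthens Theorem 4.3 of [2]. With $I=\{a\}$ and $Z_0=\emptyset$, step 1 is the credulous acceptance test, and the algorithm goes on to list all the witnesses.

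### 4.4. Computing all the credulously accepted arguments

Algorithm 1 does not determine the full consequences of each argument, so we need a different method here. The difficulty is that the $n$ propagations may visit the framework in different orders.

**Theorem 4.2.** *For every fixed $w$ with $\omega<w<3$, a randomised algorithm that never errs computes the set of credulously accepted arguments in expected time*
$$O\big(n^{3-(3-w)/(5-w)}\log n\big).$$
*In particular, expected time $O(n^{2.77})$ suffices.*

*Proof.* For each $a\in Ar$ consider the following *run*. Start with $Out=\emptyset$, and with $In$ consisting of $a$ and the unattacked arguments. Repeatedly take from a heap the least unprocessed $x\in In$, and add the elements of $x^+\setminus Out$ to $Out$ in increasing order. Add $y$ to $In$ as soon as $y^-\subseteq Out$.

At the end, $In$ is the least saturated set containing $a$, and $Out=In^+$. By Proposition 3.1, $a$ is credulously accepted exactly when $In\cap Out=\emptyset$. We simulate the $n$ runs together.

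Put $h=\lceil n^{(3-w)/(5-w)}\rceil$ and $s=\lceil n/h\rceil$, so that $h=O(s)$. Split $Ar$ into $h$ blocks of size at most $s$. A *query* by a run specifies one of the $2n$ sets $Y$ of the form $x^+$ or $x^-$, and asks which blocks meet $Y\setminus Out$.

*Answering queries.* We proceed in phases. A run waits for the next phase when it would add an $(s+1)$-st argument to $Out$ in the current one. There are at most $h+1$ phases.

At the start of a phase, compute for each run, each $Y$ and each block the number of elements of $Y\setminus Out$ in that block. For one block this is a product of an $n\times s$ and an $s\times2n$ matrix, which splits into $O(h^2)$ square products of side $s$. Over all blocks and phases the cost is
$$O(h^4s^w)=O(h^{4-w}n^w).$$
A query is answered by correcting the $h$ stored counts for the at most $s$ arguments added in the current phase. With the adjacency matrix this takes time $O(s)$.

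*Extending $Out$.* To find $x^+\setminus Out$, query $x^+$ and scan the reported blocks. Each scanned block supplies a new element of $Out$. A run therefore makes at most $n$ such queries and $n$ such scans, at total cost $O(ns)$.

*Extending $In$.* Choose one uniformly random order of the blocks. In each run, every attacked argument $y$ *watches* the first block in this order that meets $y^-\setminus Out$. To set up the watch, query $y^-$ and scan that block. Give $y$ a counter for its remaining attackers in the block, and enter $y$ in a list attached to each of them.

When an argument enters $Out$, decrement the counters in its list. When the counter of $y$ reaches zero, set up a new watch, or add $y$ to $In$ if the query reports no block. Each watch costs $O(s)$ in total.

This detects $y^-\subseteq Out$ at the moment it becomes true. In particular, the order in which arguments enter $Out$ does not depend on the random choice.

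Fix a run and an argument $y$. Give each block meeting $y^-$ a *finishing time*: the position in that order of its last element of $y^-$, or $\infty$ if one of these elements never enters $Out$. A block is watched only if its finishing time strictly exceeds those of all the earlier such blocks in the random order. For the $i$-th such block this has probability at most $1/i$. The expected number of watches of $y$ is thus $O(\log n)$.

Summing over runs and arguments, the expected total time is $O(n^2s\log n+h^{4-w}n^w)$. The choice of $h$ gives the stated bound. For $w=2.376$ the exponent is below $2.763$. $\square$

## 5. Families of weakly complete labellings

Reductions to this semantics face one obstacle. An auxiliary argument may be accepted without being defended, and this can create unwanted labellings. The following construction prevents it.

**Definition 5.1.** *A rule system consists of a finite set $A$, a family $\mathcal G$ of non-empty subsets of $A$, called groups, and a non-empty family $\Phi$ of non-empty subsets of $\mathcal G$, called rules. A set $X\subseteq A$ triggers a rule if it meets every group of that rule. It is safe if it triggers no rule.*

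**Proposition 5.1.** *From a rule system one can construct, in linear time, a framework without self-attacks or mutual attacks whose extensions are exactly the safe sets.*

*Proof.* Take one argument for each element of $A$, each group and each rule, and three more arguments $e_1,e_2,e_3$. An element attacks the groups containing it, and a group attacks the rules containing it. With $W=\mathcal G\cup\Phi$, add all the attacks indicated by
$$W\to e_1\to e_2\to A\to e_3\to W .$$
This framework has linear size and no directed cycle of length one or two.

Let $E$ be an extension. If $u\in E\cap W$, saturation gives $e_2\in E$ and then $e_3\in E$, which conflicts with $u$. Hence $E\cap W=\emptyset$.

If $e_1\in E$, then $A\subseteq E$. In that case $E$ attacks $e_3$ and all the groups, so it defends every rule, a contradiction. Finally, $e_2\in E$ implies $e_3\in E$, and $e_3\in E$ implies $e_1\in E$. We conclude that $E\subseteq A$.

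Now let $X\subseteq A$. It is conflict-free, and $X^+\subseteq\mathcal G\cup\{e_3\}$. Every argument other than a rule has an attacker outside $\mathcal G\cup\{e_3\}$, so it is not defended by $X$. A rule is defended exactly when $X$ meets all its groups, since $X$ is then non-empty and also attacks $e_3$. Thus $X$ is saturated exactly when it is safe. $\square$

### 5.1. Weakly preferred semantics

By Proposition 3.3, an extension $S$ is weakly preferred exactly when no atom is usable for $(S,\emptyset)$. This can be checked within each of the bounds (a), (b) and (c) of Theorem 4.1, under the same assumptions. Listing only these extensions is harder, as it is for maximal Horn models [10] and maximal consistent closed sets [11].

**Proposition 5.2.** *Unless $\mathrm P=\mathrm{NP}$, the weakly preferred labellings cannot be listed in time polynomial in $n$ and their number.*

*Proof.* Let $\psi$ be a CNF with $v\ge2$ variables, and let $A$ be the set of their $2v$ literals. The groups are the singletons and the pairs $\{x_i,\neg x_i\}$. Let $\Gamma$ be the family of all these pairs. For each $i$ take the rule $\Gamma\cup\{\{x_i\},\{\neg x_i\}\}$. For each clause $\kappa$ take the rule $\Gamma\cup\{\{\neg\ell\}:\ell\in\kappa\}$.

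A set is safe exactly when it misses both literals of some variable or is a satisfying assignment. The maximal safe sets are the $v$ sets $A\setminus\{x_i,\neg x_i\}$ and the satisfying assignments.

Apply Proposition 5.1, and run the supposed algorithm for the time that it is allowed on an instance with $v$ outputs. It halts within that time with exactly $v$ outputs if and only if $\psi$ is unsatisfiable. $\square$

## 6. Discussion and Properties

Theorem 4.1 gives almost linear delay, in terms of the input size, on dense frameworks after preprocessing and on classes of bounded expansion. We now ask whether subquadratic delay is possible for arbitrary sparse frameworks.

Vectors in $\{0,1\}^d$ are *orthogonal* if there is no coordinate in which they are all $1$. The problem OV asks whether two lists of at most $N$ vectors contain an orthogonal pair, one from each list. For fixed $k\ge1$, the problem $\forall^k\exists$-OV receives lists $A_1,\dots,A_{k+1}$ of $N$ vectors. It asks whether every tuple in $A_1\times\dots\times A_k$ can be completed by a vector of $A_{k+1}$ to an orthogonal tuple.

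The case $k=1$ is the complement of the Hitting Set problem of [12]. The quantified OV hypothesis of [13] excludes time $N^{k+1-\delta}d^{O(1)}$ for every $k$ and every $\delta>0$. Refutations of several other fine-grained hypotheses were announced in 2026 [14, 15]. We therefore state our result as two implications, neither of which assumes hardness.

**Theorem 6.1.** *Let $0<\varepsilon<1$. All algorithms in this statement are deterministic.*

1. *Suppose that the weakly complete labellings can be listed with delay $O((n+m)^{2-\varepsilon})$ after preprocessing time $O((n+m)^c)$, where $c\ge1$, even just for frameworks without self-attacks or mutual attacks. Then, for every fixed integer $k\ge c$, the problem $\forall^k\exists$-OV can be solved in time $N^{k+1-\varepsilon/2}d^{O(1)}$.*
2. *If OV can be solved in time $N^{2-\varepsilon}d^{O(1)}$, then for some $\delta>0$ the weakly complete labellings of every framework can be listed with delay $O((n+m)^{2-\delta})$.*

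*Proof.* (1) Assume $N\ge2$, and number each list from $0$ to $N-1$. Let $A$ be the disjoint union of $A_1,\dots,A_k$. Take the following groups:

- the lists $A_1,\dots,A_k$;
- for each coordinate $j$, the set $G_j=\{a\in A:a[j]=0\}$;
- for each $i\le k$, each of the $\lceil\log_2N\rceil$ bit positions $l$, and each $\beta\in\{0,1\}$, the set $H_{i,l,\beta}$ of members of $A_i$ whose number has bit $l$ equal to $\beta$.

Take all the rules $\{H_{i,l,0},H_{i,l,1}\}$. For each $u\in A_{k+1}$ add the rule
$$\{A_1,\dots,A_k\}\cup\{G_j:u[j]=1\}.$$
Delete any empty group together with the rules containing it, since these rules cannot be triggered. Proposition 5.1 gives a framework with $n+m=O(N(d+\log N))$.

A set avoids triggering the rules of the first type exactly when it has at most one element in each list. Such a set is always safe if it has fewer than $k$ elements. The number of these sets is
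$$M=(N+1)^k-N^k=O(N^{k-1}).$$
A set with one element in each list is safe exactly when no $u\in A_{k+1}$ completes it to an orthogonal tuple.

The answer is therefore positive if and only if there are exactly $M$ labellings. Run the listing algorithm until it halts or produces $M+1$ outputs. The time is
$$O\big((N^k+N^{k-1}N^{2-\varepsilon})(d+\log N)^{k+2}\big),$$
which is within the claimed bound.

(2) Put $\sigma=n+m$. By the proof of Theorem 4.1 with $B=1$, it suffices to perform an exit test in time $O(\sigma^{2-\gamma}\log^2\sigma)$ for some $\gamma>0$. Let the OV algorithm take time $O(N^{2-\varepsilon}d^q)$ with $q\ge1$, and put $\gamma=\varepsilon/(4q)$.

Use the sets $O_i$ of Proposition 4.3. Call an argument *heavy* if it lies in more than $\sigma^{1-\gamma}$ of them. There are at most $\sigma^\gamma$ heavy arguments.

If $U(y)$ contains an argument that is not heavy, fix one such $b$. Test directly whether $y$ is an exit of $C_i$ for each $i$ with $b\in O_i$. With the sets $O_i$ sorted, all these tests take time $O(\sigma^{2-\gamma}\log\sigma)$.

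For each remaining $y$, form the incidence vector of $U(y)$ on the heavy arguments. For each $i$, form that of the complement of $O_i$. The two vectors are orthogonal exactly when $U(y)\subseteq O_i$.

We must also enforce $y\notin C_i$. Put $o(y)=j$ if $y\in C_j$, and $o(y)=0$ if there is no such $j$. Then $y\notin C_i$ exactly when $i$ and $o(y)$ differ in some bit. For each bit position and each $\beta\in\{0,1\}$, pair the indices $i$ having that bit equal to $\beta$ with the arguments $y$ for which $o(y)$ has the other value. This gives $O(\log\sigma)$ subproblems without side conditions.

In each subproblem, cut both lists into chunks of size at most $\lceil\sqrt\sigma\rceil$. Call the OV algorithm on each of the $O(\sigma)$ pairs of chunks. As long as it reports an orthogonal pair, locate one by repeated halving, record its $y$ as the exit of $C_i$, delete $i$ and call again. There are at most $\sigma$ deletions.

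Altogether we make $O(\sigma\log^2\sigma)$ calls, each costing $O(\sigma^{1-\varepsilon/2+\gamma q})=O(\sigma^{1-\varepsilon/4})$. Building the vectors costs $O(\sigma^{1+\gamma})$. Since $\gamma\le\varepsilon/4$, the required bound follows. $\square$

A delay of $O(n^{2-\varepsilon})$ is in particular $O((n+m)^{2-\varepsilon})$. Hence, if the quantified OV hypothesis holds, the infimum of the exponents $\alpha$ for which delay $O(n^\alpha)$ is attainable after polynomial preprocessing is exactly $2$.

## 7. Related Works

The semantics, the propagation test and the first listing algorithm are due to Dondio and Longo [2]. The closest later study is by W. Dvořák, Rienstra, van der Torre and Woltran [16], who compare undecidedness blocking with weak admissibility and analyse their complexity. We are not aware of earlier subcubic bounds for the problems in Theorems 4.1 and 4.2 on general frameworks. Kröll, Pichler and Woltran [17] study enumeration under the classical semantics. In contrast with our setting, Dung's complete extensions cannot be listed in output-polynomial time unless $\mathrm P=\mathrm{NP}$.

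For explicitly given Horn rules, atoms correspond to the terminal strongly connected components of a directed hypergraph. Allamigeon [18] computes these in almost linear time by merging mutually reachable vertices, and Pretolani [19] solves the related unique Horn satisfiability problem in linear time. Algorithm 1 owes to this line of work the idea of seeking minimal closed sets without computing every closure. Its halving of components follows Borůvka's spanning tree method.

Those Horn algorithms already apply when in-degrees are bounded by a constant, because saturation then has a Horn description of linear size. They do not give our bounds in general. The description can be exponential even for planar frameworks (Example 3.2). The natural short encoding, with extra variables for `out` labels, can have exponentially many models for one extension. Confining propagation to territories lets us work on the attack graph itself.

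Makino and Uno [20] used matrix multiplication to list maximal cliques. Comin and Rizzi [21] lowered the delay by batching search nodes into rectangular products and queueing the outputs. Part (d) of Theorem 4.1 follows their strategy, and Proposition 4.2 is what makes it applicable to unbounded chains of propagation.

The watches in Theorem 4.2 adapt the watched literals of SAT solvers. In Theorem 6.1(2), the separation of heavy elements follows Gao, Impagliazzo, Kolokolova and Williams [22]. The extraction of witnesses from pairs of chunks follows Vassilevska Williams and Williams [23].

## 8. Conclusions and Future Works

We have shown that all the minimal ways of enlarging a weakly complete labelling can be found with logarithmically many exit tests. This gives delay $O(n^{2+\varepsilon})$ on all frameworks after polynomial preprocessing, and delay $O(n\log n)$ on every fixed class of bounded expansion. We have also computed the credulous status of all the arguments in expected subcubic time. The bounds based on fast matrix multiplication are asymptotic, while Theorem 4.1(a) needs only lists and counters.

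Three questions remain. The first is whether almost quadratic delay is possible without preprocessing. The second is whether the credulously accepted arguments can be computed deterministically in time $O(n^{\omega+\varepsilon})$. The third is whether the two implications of Theorem 6.1 can be replaced by an equivalence with a single problem.
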